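# A Short Proof of the Characteristic Properties of Equivalent Structures in Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure of a compositional model is a finite sequence of sets of variables. It induces conditional independence statements, which are read from trails in its persegram. Kratochvíl proved that two structures over the same variables that induce the same statements have the same connection set, F-condition set, non-trivial sets and strong core.

We prove this theorem directly from the definition of a trail, using a single lemma: a trail that starts at a box-marker of a column, and avoids the variables having bullets in that column, never moves to the left. We also obtain the invariance of the weak core. The sufficiency of these properties for equivalence is not treated.

**Keywords:** Equivalence problem, compositional model, persegram, non-trivial set, structure core

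## 1. Introduction

A compositional model builds a multidimensional probability distribution from a sequence of low-dimensional ones. The sets of variables of these distributions form the *structure* of the model, and the structure alone forces certain conditional independencies. Different structures may force the same ones. Recognising when this happens is the *equivalence problem*.

The main theorem of Kratochvíl [1] gives necessary conditions: equivalent structures share their *connection set*, their *F-condition set*, their *non-trivial sets*, and hence their *strong core* [1, Corollaries 3.12, 3.18, 3.27 and Lemma 3.24]. The proof treats pairs of variables, then triples, and then assembles larger sets from these. Eight lemmas lead up to the statement on non-trivial sets. The theory is developed further in [3, 4].

Parallel results are known for Bayesian networks. The first two invariants correspond to the skeleton and the immoralities of Verma and Pearl [5]. Non-trivial sets correspond to the support of the characteristic imset, whose invariance is deduced in [6] from that of the standard imset [7]. The shortest earlier argument known to us is due to Hu and Evans [8, Proposition 3.3]. For maximal ancestral graphs, they describe the corresponding sets in terms of the independence model alone.

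Our Theorem 3.3 is the persegram form of their criterion, so the idea of using such a criterion is theirs. The contribution of this paper is a simpler proof. The independence statement that reveals a trivial set is read from one column, and it is verified by looking at the first leftward step of a trail. The whole argument consists of Lemma 2.4 and Theorem 3.3, and it quotes no earlier result. The four invariants then follow by unwinding their definitions. Remark 3.6 compares the two proofs.

## 2. Notation

Let $N$ be a finite non-empty set of variables. A *structure* over $N$ is a sequence $\mathcal P=K_1,\dots,K_n$ of sets with union $N$. Each $K_i$ is divided into its new and its old variables:

$$R(K_i)=K_i\setminus(K_1\cup\dots\cup K_{i-1}),\qquad S(K_i)=K_i\cap(K_1\cup\dots\cup K_{i-1}).$$

For $u\in N$, we write $]u[$ for the unique index $i$ with $u\in R(K_i)$. The definitions in Sections 2.1 and 2.2 are those used in [1].

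### 2.1. Persegrams

**Definition 2.1.** The *persegram* of $\mathcal P$ is a table with one row for each variable and with columns $K_1,\dots,K_n$, from left to right. It has a *marker* $[K_i,u]$ whenever $u\in K_i$. This marker is a *box-marker* if $u\in R(K_i)$ and a *bullet* if $u\in S(K_i)$.

Thus each row has exactly one box-marker, and all its bullets lie to the right of it.

### 2.2. Induced models

A pair of distinct markers is a *horizontal connection* if they share a row, and a *vertical connection* if they share a column.

**Definition 2.2.** Let $Z\subseteq N$. A sequence of markers $m_0,\dots,m_t$ is a *$Z$-avoiding trail* if the following conditions hold.

0. The variables of $m_0$ and $m_t$ are outside $Z$.
1. Every two consecutive markers form a horizontal or a vertical connection.
2. Every vertical connection contains a box-marker.
3. No horizontal connection lies in the row of a variable from $Z$.
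4. The two kinds of connection alternate, except that two vertical connections may follow each other when they meet at the box-marker of a variable from $Z$.

The trail *connects* $v$ with $w$ if $m_0$ and $m_t$ are the box-markers of $v$ and $w$.

**Definition 2.3.** A *triplet* $\langle V,W|Z\rangle$ consists of pairwise disjoint subsets of $N$ with $V$ and $W$ non-empty. It belongs to the *induced independence model* $\mathcal I(\mathcal P)$ if no $Z$-avoiding trail connects a variable of $V$ with a variable of $W$.

These triplets are valid conditional independencies in every compositional model with structure $\mathcal P$ [2]. This motivates the definition but will not be used.

### 2.3. Other preliminaries

Call a connection $(m_s,m_{s+1})$ of a trail *leftward* if $m_{s+1}$ lies in an earlier column than $m_s$. Such a connection is horizontal and starts at a bullet.

**Lemma 2.4.** *An $S(K_i)$-avoiding trail that starts at a box-marker of column $i$ has no leftward connection.*

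*Proof.* Suppose that $(m_s,m_{s+1})$ is the first leftward connection. Then $m_s$ is a bullet in a column $j\ge i$. Its variable is outside $S(K_i)$ by condition 3, so $j>i$.

By conditions 4 and 2, the trail came to $m_s$ vertically from a box-marker $m_{s-1}$ of column $j$. This marker is not $m_0$, since $j>i$. It was not reached horizontally, since a horizontal connection ending at a box-marker is leftward. So it was reached vertically, and condition 4 puts its variable in $S(K_i)$. But the box-markers of $S(K_i)$ lie to the left of column $i$, a contradiction. □

The rightward drift of trails also underlies [1, Lemmas 2.13 and 2.17], where it is handled by means of substructures.

## 3. Equivalence problem

Structures $\mathcal P,\mathcal P'$ over the same set $N$ are *equivalent* if $\mathcal I(\mathcal P)=\mathcal I(\mathcal P')$. We begin with the non-trivial sets, because they determine the other invariants.

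### 3.1. Column approach

**Definition 3.1.** A set $U\subseteq N$ is *non-trivial* in $\mathcal P$ if $U\subseteq K_i$ and $U\cap R(K_i)\neq\emptyset$ for some $i$. Otherwise it is *trivial*.

**Definition 3.2.** A triplet $\langle V,W|Z\rangle$ *splits* $U$ if $U\subseteq V\cup W\cup Z$ and $U$ meets both $V$ and $W$.

In [9], the sets split by a triplet are called its constrained sets.

**Theorem 3.3.** *Let $\mathcal P$ be a structure over $N$. A non-empty set $U\subseteq N$ is trivial in $\mathcal P$ if and only if some triplet of $\mathcal I(\mathcal P)$ splits it.*

*Proof.* ($\Rightarrow$) Take the least $i$ with $U\subseteq K_1\cup\dots\cup K_i$, and put

$$V=U\cap R(K_i),\qquad W=U\setminus K_i,\qquad Z=S(K_i).$$

These sets are disjoint and cover $U$. The choice of $i$ gives $V\ne\emptyset$, and the triviality of $U$ then gives $W\neq\emptyset$. Hence $\langle V,W|Z\rangle$ splits $U$. The box-markers of $V$ lie in column $i$, and those of $W$ lie to its left. By Lemma 2.4, $\langle V,W|Z\rangle\in\mathcal I(\mathcal P)$.

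($\Leftarrow$) Let $U$ be non-trivial, say $U\subseteq K_i$ and $x\in U\cap R(K_i)$. Let $\langle V,W|Z\rangle$ be any triplet that splits $U$. Choose $v\in U\cap V$ and $w\in U\cap W$, taking one of them to be $x$ if $x\notin Z$. Consider the sequence

$$[K_i,v],\,[K_i,w]\quad\text{if }x\notin Z,\qquad\qquad [K_i,v],\,[K_i,x],\,[K_i,w]\quad\text{if }x\in Z.$$

If an end of the sequence is a bullet, extend that end horizontally to the box-marker of its row. Every vertical connection contains the box-marker of $x$, and two of them meet only when $x\in Z$. Horizontal connections occur only in the rows of $v,w\notin Z$. So this is a $Z$-avoiding trail connecting $v$ with $w$, and $\langle V,W|Z\rangle\notin\mathcal I(\mathcal P)$. □

**Corollary 3.4.** *Let $\mathcal P,\mathcal P'$ be structures over $N$. If $\mathcal I(\mathcal P')\subseteq\mathcal I(\mathcal P)$, then every set non-trivial in $\mathcal P$ is non-trivial in $\mathcal P'$. In particular, equivalent structures have the same non-trivial sets.*

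*Proof.* A set non-trivial in $\mathcal P$ is non-empty and is split by no triplet of $\mathcal I(\mathcal P)$. It is therefore split by no triplet of $\mathcal I(\mathcal P')$, and Theorem 3.3 applies to $\mathcal P'$. □

**Example 3.5.** The structure $\{u\},\{v\},\{u,v,w\},\{w,x\}$ has the following persegram, where ■ denotes a box-marker.

| | $K_1$ | $K_2$ | $K_3$ | $K_4$ |
|---|---|---|---|---|
| $u$ | ■ | | • | |
| $v$ | | ■ | • | |
| $w$ | | | ■ | • |
| $x$ | | | | ■ |

The set $\{u,w,x\}$ is trivial. The first half of the proof selects column 4 and produces the independence $\langle x,u|w\rangle$.

The set $\{u,v,w\}$ is non-trivial. The triplet $\langle u,v|w\rangle$ splits it, and the second half of the proof refutes this triplet with the trail $[K_1,u],[K_3,u],[K_3,w],[K_3,v],[K_2,v]$.

**Remark 3.6.** For acyclic directed graphs, the connecting half of the proof of Hu and Evans [8] reduces to an edge or a collider, just as ours does. The simplification is in the separating half. Even for these graphs, their argument has three steps.

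1. It passes to the ancestors of $U$ and treats the case in which several members of $U$ have no other descendant in $U$. A separation is established in the ancestral subgraph and transferred to the whole graph.
2. In the remaining case it quotes a local Markov property from earlier work.
3. It moves variables into the conditioning set to obtain a statement about two variables.

Applying their result to structures also requires a proof that trails agree with graphical separation.

Here, choosing the last column in which $U$ gains a variable removes the ancestors and the case distinction of step 1. Allowing $V$ and $W$ to be sets removes step 3. What remains of step 2 is the counterpart of the familiar ordered local Markov statement, and Lemma 2.4 proves it in full. No translation to graphs is needed. On the other hand, their argument covers maximal ancestral graphs, which ours does not. This comparison concerns the proof in [8]; we have not examined the proofs in [3, 4].

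### 3.2. Characteristic properties

We now read the remaining invariants from the non-trivial sets. For pairs and triples, the analogous observation about graphs is [6, Theorem 3.7].

#### 3.2.1. Connection set

**Definition 3.7.** Distinct variables $u,v$ are *connected*, written $u\leftrightarrow v$, if $u\in K_{]v[}$ or $v\in K_{]u[}$. The *connection set* $\mathcal E(\mathcal P)$ consists of all connected pairs.

**Corollary 3.8.** *Equivalent structures have the same connection set.*

*Proof.* By definition, $u\leftrightarrow v$ says exactly that $\{u,v\}$ is non-trivial. Apply Corollary 3.4. □

#### 3.2.2. F-condition set

**Definition 3.9.** For distinct variables $u,v,w$, the triplet $\langle u,v|w\rangle$ is an *F-condition* if $]u[$ and $]v[$ are both smaller than $]w[$, and $u\leftrightarrow w$, $v\leftrightarrow w$, $u\not\leftrightarrow v$. These triplets form the *F-condition set* $\mathcal F(\mathcal P)$.

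**Corollary 3.10.** *Equivalent structures have the same F-condition set.*

*Proof.* By Corollary 3.4, it suffices to check that $\langle u,v|w\rangle$ is an F-condition exactly when $\{u,v,w\}$ is non-trivial and $\{u,v\}$ is trivial.

In an F-condition, $w$ lies in neither $K_{]u[}$ nor $K_{]v[}$, so $u,v\in K_{]w[}$. Thus $\{u,v,w\}$ is non-trivial, while $\{u,v\}$ is trivial because $u\not\leftrightarrow v$.

Conversely, let a column contain $u,v,w$ and the box-marker of one of them, and let $\{u,v\}$ be trivial. Then $u\not\leftrightarrow v$, the markers of $u$ and $v$ in that column are bullets, and the box-marker belongs to $w$. This is an F-condition. □

#### 3.2.3. Structure core

**Definition 3.11.** A column $K_i$ is *non-trivial* if $R(K_i)\ne\emptyset$. The *strong core* $C^*(\mathcal P)$ consists of the non-trivial columns that are maximal among them under inclusion. The *weak core* $C(\mathcal P)$ consists of the non-trivial columns that differ from $S(K_j)$ for every non-trivial column $K_j$. Both cores are regarded as families of subsets of $N$.

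**Corollary 3.12.** *Equivalent structures have the same strong core.*

*Proof.* Every non-trivial column is a non-trivial set, and every non-trivial set lies in a non-trivial column. So $C^*(\mathcal P)$ is the family of maximal non-trivial sets, and Corollary 3.4 applies. □

Corollaries 3.4, 3.8, 3.10 and 3.12 together give the main theorem of [1]. The invariance of the weak core is suggested without proof in [1, Remark 3.29]. It takes one further count.

**Corollary 3.13.** *Equivalent structures have the same weak core.*

*Proof.* With $i$ ranging over the indices of non-trivial columns, define for $W\subseteq N$

$$d(W)=|\{i:K_i=W\}|-|\{i:S(K_i)=W\}|.$$

Two non-trivial columns are different sets, because the later one contains a new variable. The first term is therefore at most 1, and $C(\mathcal P)=\{W:d(W)>0\}$.

For every $U\subseteq N$,

$$\sum_{W\supseteq U}d(W)=|\{i:U\subseteq K_i,\ U\cap R(K_i)\ne\emptyset\}|.$$

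An index counted on the right must be the least $i$ with $U\subseteq K_1\cup\dots\cup K_i$. So the sum is 1 if $U$ is non-trivial and 0 otherwise. By downward induction on $|U|$, these sums determine $d(U)$. Hence the non-trivial sets determine $C(\mathcal P)$, and Corollary 3.4 applies. □

**Remark 3.14.** This count is not new. Up to sign and two fixed terms, $d$ is the standard imset of [7], and the summation is that of [6, Theorem 3.2]. For compositional models, the same information is carried by the formal ratio of a structure; see [3, 4].

## 4. Conclusion

A non-empty set of variables is trivial in a structure exactly when an induced independence statement splits it. One direction follows from the absence of leftward connections in Lemma 2.4, and the other from a trail with at most five markers. The non-trivial sets thus depend only on the independence model. So do the connection set, the F-condition set and both cores, since the non-trivial sets determine them.
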